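# On the gap of the multilinear relaxation for co-quadratic M-quasiconvex tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative symmetric tensor of order $2m$ is M-quasiconvex if its multilinear relaxation is exact over every constraint set, and co-quadratic M-quasiconvex if its multiquadratic relaxation is. Chen, He, Li, and Zhang proved that the two properties coincide for $m\le2$, and conjectured that they differ in higher orders. We determine how much they differ. Over all co-quadratic M-quasiconvex tensors in all dimensions, the worst ratio between the multilinear relaxation and the true maximum is $(1+o(1))2^{m-1}$ as $m\to\infty$, with an exponentially small relative error. The lower bound comes from a form in $2m$ variables. Its analysis rests on a sharp inequality, valid for all sufficiently large $m$, between the permanent of a matrix with doubled rows and the moments of Rademacher sums.

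**Key words.** symmetric tensors, multilinear relaxation, polarization constants, permanents, convex forms

**AMS subject classifications.** 15A69, 15A15, 90C26

## 1. Introduction

Let $F$ be a symmetric $d$-linear form and let $f(\mathbf x)=F(\mathbf x,\dots,\mathbf x)$. The classical polarization inequality says that, on the unit ball of any norm, the supremum of $|F|$ is at most $d^d/d!$ times that of $|f|$. The monomial $x_1\cdots x_d$ attains this constant on the $\ell_1$ ball (see [8]), whereas on a Euclidean ball the constant is one, by a theorem of Banach [3].

Chen, He, Li, and Zhang [7] placed the hypothesis on the form and left the set arbitrary. For $d=2m$ and a compact set $S\subseteq\mathbb R^n$, consider the models

$$
\begin{aligned}
(L)\quad&\max\{f(\mathbf x)\mid \mathbf x\in S\},\\
(M)\quad&\max\{F(\mathbf x_1,\mathbf x_1,\dots,\mathbf x_m,\mathbf x_m)\mid \mathbf x_1,\dots,\mathbf x_m\in S\},\\
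(R)\quad&\max\{F(\mathbf x_1,\mathbf x_2,\dots,\mathbf x_{2m})\mid \mathbf x_1,\dots,\mathbf x_{2m}\in S\},
\end{aligned}
$$

with optimal values $v(L)\le v(M)\le v(R)$. A nonnegative form is *M-quasiconvex* if $v(R)=v(L)$ for every $S$, and *co-quadratic M-quasiconvex* if $v(M)=v(L)$ for every $S$. The first property is the more useful for block optimization, since the subproblems of $(R)$ have linear objectives.

Theorem 5.1 of [7] shows that the two properties are equivalent for quartic forms. How much of this theorem survives in higher degrees? Let $\gamma_m$ be the least constant such that $v(R)\le\gamma_m v(L)$ for every co-quadratic M-quasiconvex form of degree $2m$, every dimension, and every $S$. Then $\gamma_1=\gamma_2=1$, and Conjecture 5.4 of [7] predicts in particular that $\gamma_m>1$ for $m\ge3$. The polarization inequality gives only $\gamma_m\le e^{2m}$. We prove that

$$
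(1-e^{-a_0m})\,2^{m-1}\ \le\ \gamma_m\ \le\ 2^{m-1}-1+2\sqrt m\,(8/7)^m. \tag{1.1}
$$

Here $a_0>0$ is an absolute constant, the lower bound holds for all sufficiently large $m$, and the upper bound holds for all $m\ge2$.

The main work is to verify that our example is co-quadratic M-quasiconvex. For this we prove that, for all sufficiently large $m$ and all $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^{2m}$,

$$
|\operatorname{per}(\mathbf x_1,\mathbf x_1,\dots,\mathbf x_m,\mathbf x_m)|\le 2^{1-m}\prod_{i=1}^m\big(\mathsf E\langle\boldsymbol\epsilon,\mathbf x_i\rangle^{2m}\big)^{1/m}, \tag{1.2}
$$

where $\boldsymbol\epsilon$ is a uniformly random sign vector. The constant is attained. Bounds on the permanent by a product over the rows go back to Brègman [5], and were developed in [6, 11, 14]. Those bounds apply to matrices with unrelated rows. Inequality (1.2) depends on the doubling, since its analogue for unrelated rows fails at the identity matrix. Its extremal rows have two equal nonzero entries. Such rows are also extremal in the analysis of the Bethe approximation by Anari and Rezaei [2], for which Anari [1] proved a stability result.

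Apart from [7], the closest earlier work known to us is that of El Khadir [10]. He studied the best constant in the inequality $F(\mathbf x^m\mathbf y^m)\le A\sqrt{f(\mathbf x)f(\mathbf y)}$ for convex forms, and showed that it equals one for $m\le3$ and exceeds one for even $m\ge4$. For even $m$, a form that needs $A>1$ already makes $(M)$ inexact, so those examples do not bound $\gamma_m$. The idea of producing examples by perturbing a strongly convex form was used by Blekherman [4].

Section 2 fixes notation and collects tools. Section 3 proves the upper bound in (1.1), section 4 proves (1.2), and section 5 proves the lower bound. Section 6 gives consequences for the solution scheme of [7] and for convex forms, and section 7 lists open questions.

## 2. Preparations

Throughout, $d=2m\ge4$, $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$, and logarithms are natural. The coordinate vectors are $\mathbf e_j$, and $\mathbf 1$ is the all-ones vector. Absolute values and inequalities for vectors and matrices are entrywise. A form is written in lowercase and its symmetric multilinear form in uppercase. Exponents record repeated arguments, so that $F(\mathbf x^2\mathbf y^2)=F(\mathbf x,\mathbf x,\mathbf y,\mathbf y)$.

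### 2.1. The two cones

**Definition 2.1** ([7]). A nonnegative form $f$ of degree $d$ belongs to $\mathbb M$ if $F(\mathbf x_1\cdots\mathbf x_d)\le\max_j f(\mathbf x_j)$ for all $\mathbf x_1,\dots,\mathbf x_d$. It belongs to $\mathbb M_2$ if

$$
F(\mathbf x_1^2\cdots\mathbf x_m^2)\le\max_i f(\mathbf x_i)\qquad\forall\,\mathbf x_1,\dots,\mathbf x_m. \tag{2.1}
$$

These are the M-quasiconvex and the co-quadratic M-quasiconvex forms, respectively. By [7, Lemma 3.3], replacing the maximum in (2.1) by the arithmetic mean gives an equivalent condition, so $\mathbb M_2$ is a convex cone in each dimension. It is also preserved by linear substitutions. The number $\gamma_m$ is the least constant such that $F(\mathbf x_1\cdots\mathbf x_d)\le\gamma_m\max_jf(\mathbf x_j)$ for all $f\in\mathbb M_2$ and all vectors $\mathbf x_j$.

### 2.2. The Rademacher form and the permanent

Let $\boldsymbol\epsilon$ be uniform on $\{-1,1\}^d$, and define

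$$
r(\mathbf x)=\mathsf E\langle\boldsymbol\epsilon,\mathbf x\rangle^d,\qquad p(\mathbf x)=d!\,x_1x_2\cdots x_d .
$$

Then $P(\mathbf x_1\cdots\mathbf x_d)$ is the permanent of the matrix with rows $\mathbf x_1,\dots,\mathbf x_d$. The function $r^{1/d}$ is a norm, it is invariant under permutations and sign changes, and

$$
\max\{\|\mathbf x\|_\infty,\ \|\mathbf x\|_1/2\}\le r(\mathbf x)^{1/d}\le\|\mathbf x\|_1. \tag{2.2}
$$

*Example 2.2.* We have $r(\mathbf x)+cp(\mathbf x)=\mathsf E[(1+c\,\epsilon_1\cdots\epsilon_d)\langle\boldsymbol\epsilon,\mathbf x\rangle^d]$. For $|c|\le1$ this form lies in $\mathbb M$, by Hölder's inequality. It takes the value one at each $\mathbf e_j$, while its multilinear form takes the value $c$ at $(\mathbf e_1,\dots,\mathbf e_d)$. It therefore leaves $\mathbb M$ as soon as $c>1$. We shall see that, for large $m$, a slight modification lies in $\mathbb M_2$ with $c$ close to $2^{m-1}$.

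**Lemma 2.3.** *Let $\mathbf x\ge0$ satisfy $r(\mathbf x)=1/2$. Let $\alpha$ be the sum of some $s$ of its entries, and let $\beta$ be the sum of the others. Then*

$$
\alpha\le1-\frac{\beta^2}4+\frac{2(s-2)_+}{d},\qquad \alpha+0.7\beta\le2^{s/d}A_d,
$$

*where $A_d$ depends only on $d$ and $\lim_{d\to\infty}A_d<1.311$.*

*Proof.* For $\mu\in[0,1]$ put $A_d(\mu)=\big(\mathsf E(1+\mu\epsilon_1)^{d/(d-1)}\big)^{d-1}\ge1$. This is the power mean of order $1/(d-1)$ of $1+\mu\epsilon_1$, under the probability measure with density $1+\mu\epsilon_1$. Hence $A_d(\mu)\le1+\mu^2$, and $A_d:=A_d(0.7)$ tends to $1.7^{0.85}\,0.3^{0.15}=1.3105\ldots$.

Set $\mu_j=1$ on the $s$ chosen coordinates and $\mu_j=\mu$ elsewhere. If $s\ge1$, we may assume that the first coordinate is chosen. Conditioning on $\epsilon_1=1$ does not change the $d$th moment of $\langle\boldsymbol\epsilon,\mathbf x\rangle$, so Hölder's inequality gives

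$$
\alpha+\mu\beta=\mathsf E\Big[\langle\boldsymbol\epsilon,\mathbf x\rangle\prod_{j\ge2}(1+\mu_j\epsilon_j)\,\Big|\,\epsilon_1=1\Big]\le2^{(s-2)_+/d}A_d(\mu).
$$

For $s=0$ the same bound follows without conditioning. Taking $\mu=0.7$ gives the second claim. For the first, take $\mu=\beta/2$, which is at most one by (2.2), and use $2^t\le1+t$ on $[0,1]$. ∎

### 2.3. Three tools

The first tool is the negative association of occupancy numbers [9]. If balls are thrown independently into $k$ bins, each ball with its own distribution, and $n_i$ is the number in bin $i$, then

$$
\Pr(n_i\ge2\text{ for all }i)\le\prod_i\Pr(n_i\ge2). \tag{2.3}
$$

The second is Brègman's theorem [5]: a square 0–1 matrix with row sums $k_i\ge1$ has permanent at most $\prod_i(k_i!)^{1/k_i}$. We extend it by multilinearity, in the manner of Soules [14].

**Lemma 2.4.** *For all $T,\lambda>0$ there is $b>0$ such that every square matrix with entries in $[0,b]$ and row sums $T_i\le T$ has permanent at most $\prod_i\big((T_i+\lambda)/e\big)$.*

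*Proof.* After division by $b$, row $i$ is a convex combination of 0–1 vectors with at most $k_i=\lfloor T_i/b\rfloor+1$ ones. Since $(k!)^{1/k}$ increases with $k$, the permanent is at most $\prod_i b(k_i!)^{1/k_i}$. By Stirling's formula the $i$th factor is at most $T_i/e+O(b\log(2+T/b))$. ∎

The third is the correlation rounding lemma of Raghavendra and Tan [13]. Jain, Koehler, and Risteski [12] applied it to partition functions, as we shall. We include its proof in the form needed here.

**Lemma 2.5.** *Let $\chi_1,\dots,\chi_d$ be 0–1 random variables and let $l\ge1$ be an integer. There is an event $\mathcal A$, determined by these variables, such that $\Pr(\mathcal A)\ge2^{-l}$ and*

$$
\sum_{j,k}|\operatorname{Cov}(\chi_j,\chi_k\mid\mathcal A)|\le2d^2/\sqrt l .
$$

*Proof.* For any indices $j_0,\dots,j_l$, the chain rule for mutual information gives

$$
\sum_{t=1}^lI(\chi_{j_0};\chi_{j_t}\mid\chi_{j_1},\dots,\chi_{j_{t-1}})\le\log2 .
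$$

Averaging over the indices yields a set $J$ with $|J|<l$ and $\sum_{j,k}I(\chi_j;\chi_k\mid\chi_J)\le d^2/l$. By the Pinsker and Cauchy–Schwarz inequalities, $\mathsf E\sum_{j,k}|\operatorname{Cov}(\chi_j,\chi_k\mid\chi_J)|\le d^2/\sqrt l$. The values of $\chi_J$ that satisfy the required covariance bound thus have total probability at least $1/2$. There are at most $2^{l-1}$ of them, so one has probability at least $2^{-l}$. ∎

## 3. The upper bound

Symmetrization reduces the general problem to forms resembling Example 2.2.

**Theorem 3.1.** *For every $m\ge2$, it holds that $\gamma_m\le2^{m-1}-1+2\sqrt m\,(8/7)^m$.*

*Proof.* By scaling and a linear substitution, it suffices to bound $c=F(\mathbf e_1\cdots\mathbf e_d)$ for a form $f\in\mathbb M_2$ on $\mathbb R^d$ with all $f(\mathbf e_j)\le1$. Average $f$ over all permutations of the variables and all changes of an even number of signs. This preserves $c$ and the hypotheses. In every surviving monomial, all $d$ exponents have the same parity. Thus $f=g+cp$, where $g$ is symmetric and is even in each variable.

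Call an index tuple $(j_1,\dots,j_d)$ *even* if each index occurs an even number of times. The tensors of $g$ and $r$ vanish outside the even tuples. On even tuples the tensor of $r$ equals one, and that of $g$ is at most one by (2.1). Hence $g\le r$.

Put $a=F(\mathbf e_1^2\cdots\mathbf e_m^2)$ and $\mathbf y_i=(\mathbf e_{2i-1}+\mathbf e_{2i})/2$. Then $f(\mathbf y_i)=g(\mathbf y_i)\le r(\mathbf y_i)=1/2$. Expanding the squares gives $F(\mathbf y_1^2\cdots\mathbf y_m^2)=2^{-m}(a+c)$, so (2.1) implies

$$
c\le2^{m-1}-a. \tag{3.1}
$$

It remains to bound $a$ from below. The number $g(\mathbf 1)$ is the mean of $f(\mathbf 1)$ and $f(-1,1,\dots,1)$, and so is nonnegative. There are $\binom dm d!/2^m$ tuples in which $m$ distinct indices occur twice each. Therefore

$$
0\le g(\mathbf 1)\le r(\mathbf 1)-(1-a)\binom dm\frac{d!}{2^m}.
$$

For $t>0$ we have $r(\mathbf 1)t^d/d!\le\mathsf E\cosh(t\langle\boldsymbol\epsilon,\mathbf 1\rangle)=\cosh^dt$. At $t=6/5$ one has $(\cosh t/t)^2=2.2767\ldots<16/7$. Since $\binom dm\ge4^m/(2\sqrt m)$, it follows that $1-a\le2\sqrt m\,(8/7)^m$. Combining this with (3.1) proves the theorem. ∎

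## 4. A permanent inequality

Let $\mathcal T_k$ be the set of maps $\tau:[2k]\to[k]$ that take each value exactly twice. For a $k\times2k$ matrix $X$ with rows $\mathbf x_i$, define

$$
Z(X)=\sum_{\tau\in\mathcal T_k}\prod_{j=1}^{2k}X_{\tau(j)j}.
$$

We call the product the *weight* of $\tau$. For $k=m$ we have $P(\mathbf x_1^2\cdots\mathbf x_m^2)=2^mZ(X)$.

A *pairing* is a list $\boldsymbol\pi_1,\dots,\boldsymbol\pi_k$ of vectors $(\mathbf e_j+\mathbf e_{j'})/2\in\mathbb R^{2k}$, with $j\ne j'$, whose supports are disjoint. The distance of $X$ from the pairings is measured by

$$
\delta(X)=\min_{\text{pairings}}\ \sum_{i=1}^k\|\mathbf x_i-\boldsymbol\pi_i\|_1^2 .
$$

A nonnegative $m\times d$ matrix is *normalized* if $r(\mathbf x_i)=1/2$ for all $i$. Its row sums are then at most two, by (2.2). A pairing is normalized and has $Z=4^{-m}$.

**Theorem 4.1.** *There are constants $\kappa_0>0$ and $m_0$ such that every normalized matrix $X$ with $m\ge m_0$ satisfies*

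$$
4^mZ(X)\le e^{-\kappa_0\delta(X)}.
$$

*In particular, (1.2) holds for $m\ge m_0$, with equality at every pairing.*

Some restriction on $m$ is necessary. For $m=2$ and $\mathbf x_1=\mathbf x_2=\mathbf 1$, the left side of (1.2) is $24$ and the right side is $20$.

The proof has three steps. We first bound $Z$ in terms of the row sums. We then show that a normalized matrix with nearly extremal $Z$ is close to a pairing on average. Finally we treat such matrices without any loss in the constant.

### 4.1. A bound in terms of row sums

Put $\kappa=1/2000$ and $\psi(t)=2t+|t|$. The function $\psi$ is increasing and subadditive.

**Lemma 4.2.** *If a nonnegative $k\times2k$ matrix $Y$ has row sums $t_i\le3$, then*

$$
4^kZ(Y)\le\exp\Big(\sum_i\psi(t_i-1)-\kappa\,\delta(Y)\Big).
$$

*Proof.* We may assume $Z(Y)>0$. Suppose first that all $t_i=1$. Draw $\tau\in\mathcal T_k$ with probability proportional to its weight, and put $q_{ij}=\Pr(\tau(j)=i)$. Each column of this matrix sums to one, and each row $\mathbf q_i$ sums to two. Let $\nu$ be the product measure on all maps $[2k]\to[k]$ with the same marginals. Jensen's inequality, followed by Pinsker's inequality in each row, gives

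$$
\log\nu(\mathcal T_k)\ge\log Z(Y)+\sum_{i,j}q_{ij}\log\frac{q_{ij}}{Y_{ij}}\ge\log(4^kZ(Y))+\sum_i\|\mathbf y_i-\mathbf q_i/2\|_1^2. \tag{4.1}
$$

Let $q'\ge q''$ be the two largest entries of $\mathbf q_i$, and put $s_i=2-q'-q''$. Every other entry is at most $2/3$, and $1-t\ge e^{-2t}$ on $[0,2/3]$. Under $\nu$, the probability that the value $i$ is taken at most once is therefore at least

$$
e^{-2s_i}(1-q'q'')\ge e^{-4}s_i/2\ge s_i/110 .
$$

By (2.3), $\log\nu(\mathcal T_k)\le-\sum_is_i/110$.

If $s_i<1/2$, the two largest entries of $\mathbf q_i$ both exceed $1/2$. Different rows of this kind thus determine disjoint pairs of columns. Extend these pairs to a pairing. Then $\|\mathbf q_i/2-\boldsymbol\pi_i\|_1$ equals $s_i$ when $s_i<1/2$, and is at most two otherwise. Its square is at most $8s_i$ in both cases. From (4.1) and the Cauchy–Schwarz inequality,

$$
\log(4^kZ(Y))\le-\sum_i\Big(\|\mathbf y_i-\mathbf q_i/2\|_1^2+\frac{\|\mathbf q_i/2-\boldsymbol\pi_i\|_1^2}{880}\Big)\le-\frac{\delta(Y)}{881}.
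$$

In general, apply this bound to the matrix $\hat Y$ with rows $\mathbf y_i/t_i$. The lemma follows from $\delta(Y)\le2\delta(\hat Y)+2\sum_i(t_i-1)^2$ and from $2\log t+2\kappa(t-1)^2\le\psi(t-1)$ for $0<t\le3$. ∎

### 4.2. Excluding rows with many small entries

A normalized row can have sum well above one, but only if much of its mass lies in small entries. Lemma 2.4 gains a factor $1/e$ for each use of such an entry, and this outweighs the extra mass.

**Lemma 4.3.** *Along any sequence of normalized matrices with $m\to\infty$ and $4^mZ(X)\ge e^{-o(m)}$, it holds that $\delta(X)=o(m)$.*

*Proof.* Call an entry *small* if it is at most $(\log d)/d$, and *large* otherwise. Let $\alpha_i$ and $\beta_i$ be the sums of the large and the small entries of row $i$. A row has at most $2d/\log d$ large entries. By Lemma 2.3, uniformly in $i$ and for large $m$,

$$
\alpha_i\le1-\beta_i^2/4+o(1),\qquad\alpha_i+0.7\beta_i\le1.311. \tag{4.2}
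$$

Let $B$ be obtained from $X$ by setting the large entries to zero. The *pattern* $\omega$ of $\tau\in\mathcal T_m$ is defined by $\omega_j=\tau(j)$ if $X_{\tau(j)j}$ is large, and $\omega_j=0$ otherwise. Let $\chi_j$ be the indicator of $\omega_j=0$, and let $s_i=2-|\{j:\omega_j=i\}|$. The total weight of the maps with pattern $\omega$ is

$$
W(\omega)=\frac{\operatorname{per}B_\omega}{\prod_is_i!}\prod_{j:\,\omega_j\ne0}X_{\omega_jj},
$$

where $B_\omega$ consists of $s_i$ copies of row $i$ of $B$, for each $i$, restricted to the columns with $\chi_j=1$.

Draw $\omega$ with probability $W(\omega)/Z(X)$, and apply Lemma 2.5 with $l=\lceil\sqrt d\,\rceil$. From now on all probabilities are conditional on the resulting event $\mathcal A$. Put $q_{ij}=\Pr(\omega_j=i)$ for $0\le i\le m$, and $\sigma_i=\mathsf Es_i$. The entropy of $\omega$ equals $\log Z(X)-\mathsf E\log W(\omega)+O(\sqrt d)$. Subadditivity of entropy gives

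$$
\log Z(X)\le\mathsf E\log W(\omega)-\sum_{i=0}^m\sum_jq_{ij}\log q_{ij}+o(d). \tag{4.3}
$$

Fix $\lambda\in(0,0.01]$, and divide column $j$ of $B_\omega$ by $q_{0j}+\lambda$. The entries of the resulting matrix tend to zero uniformly, and each copy of row $i$ has sum

$$
T_i=\sum_j\frac{B_{ij}\chi_j}{q_{0j}+\lambda}\le\frac2\lambda .
$$

For large $m$, Lemma 2.4 therefore yields

$$
\operatorname{per}B_\omega\le\prod_j(q_{0j}+\lambda)^{\chi_j}\prod_i\Big(\frac{T_i+\lambda}e\Big)^{s_i}.
$$

We have $\mathsf ET_i\le\beta_i$. By the choice of $\mathcal A$, also $\operatorname{Var}T_i\le2\lambda^{-2}(\log d)^2d^{-1/4}=o(1)$. Consequently

$$
\mathsf E[s_i\log(T_i+\lambda)]\le\sigma_i\log(\beta_i+\lambda)+\tfrac2\lambda\,\mathsf E(T_i-\beta_i)_+=\sigma_i\log(\beta_i+\lambda)+o(1).
$$

The remaining terms of (4.3) satisfy

$$
\sum_jq_{0j}\log\frac{q_{0j}+\lambda}{q_{0j}}\le\lambda d,\qquad \mathsf E\log s_i!\ge(\sigma_i-1)_+\log2,
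$$

and, by the log-sum inequality, $\sum_jq_{ij}\log(X_{ij}/q_{ij})\le(2-\sigma_i)\log\frac{\alpha_i}{2-\sigma_i}$ for $i\ge1$. Altogether,

$$
Z(X)\le e^{\lambda d+o(d)}\prod_{i=1}^m\Gamma(\alpha_i,\beta_i+\lambda),\qquad
\Gamma(\alpha,\beta):=\max_{0\le\sigma\le2}\Big(\frac{\alpha}{2-\sigma}\Big)^{2-\sigma}\Big(\frac\beta e\Big)^{\sigma}2^{-(\sigma-1)_+}, \tag{4.4}
$$

where the first factor in $\Gamma$ is read as one at $\sigma=2$.

The expression being maximized is log-concave in $\sigma$. With $t=\alpha/\beta$, differentiation gives the following values.

| range of $t$ | $[0,\frac12]$ | $[\frac12,1]$ | $[1,2]$ | $[2,\infty)$ |
|---|---|---|---|---|
| maximizing $\sigma$ | $2-2t$ | $1$ | $2-t$ | $0$ |
| $\Gamma/\beta^2$ | $\frac12e^{2t-2}$ | $t/e$ | $e^{t-2}$ | $t^2/4$ |

Divide the last row by $(t+0.7)^2$. On the second range the quotient is at most $1/(2.8e)$. On the first and third it is log-convex, with values $1/(0.98e^2)$ at $t=0$ and $1/7.29$ at $t=2$. All three numbers are below $0.139$, so

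$$
\Gamma(\alpha,\beta)\le\max\{\alpha^2/4,\ 0.139(\alpha+0.7\beta)^2\}.
$$

By (4.2) and $\beta_i\le2$, it follows that

$$
4\Gamma(\alpha_i,\beta_i+\lambda)\le\max\{\alpha_i^2,\,0.98\}\le1-\beta_i^2/200+o(1).
$$

Since $\lambda$ can be arbitrarily small, (4.4) and the hypothesis force $\sum_i\beta_i^2=o(m)$, and hence $\sum_i\beta_i=o(m)$. The row sums of $X$ are at most $1+\beta_i+o(1)$, so Lemma 4.2 now gives $\delta(X)=o(m)$. ∎

### 4.3. Matrices near a pairing

When $\delta(X)/m$ is small, a few rows may still be far from the nearest pairing. We eliminate all the other rows by a path expansion, and apply Lemma 4.2 to what remains.

**Lemma 4.4.** *There is $\eta_1>0$ such that every normalized $X$ with $d\ge10^4$ and $\delta(X)\le\eta_1^4m$ satisfies $4^mZ(X)\le e^{-\kappa\delta(X)/4}$.*

*Proof.* Put $q=10^4$, $\eta_0=1/(2q)$, and $\eta_1=\eta_0e^{-72/\kappa}$. Permute the columns so that $\boldsymbol\pi_i=(\mathbf e_{2i-1}+\mathbf e_{2i})/2$ attains $\delta=\delta(X)$, and let $\Delta_i=\|\mathbf x_i-\boldsymbol\pi_i\|_1\le3$. Since

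$$
\int_{\eta_1}^{\eta_0}\Big(\eta\sum_{i:\,\Delta_i>\eta}\Delta_i\Big)\frac{\mathrm d\eta}\eta\le\delta,
$$

there is $\eta\in[\eta_1,\eta_0]$ with

$$
\eta\sum_{i:\,\Delta_i>\eta}\Delta_i\le\frac{\kappa\delta}{72}. \tag{4.5}
$$

Call row $i$, together with columns $2i-1$ and $2i$, *good* if $\Delta_i\le\eta$ and *bad* otherwise. The number of bad rows is $k\le\delta/\eta^2\le\eta^2m$.

*Elimination.* Write a good row as $\mathbf x_i=a_i\mathbf e_{2i-1}+b_i\mathbf e_{2i}+\mathbf z_i$, where $\mathbf z_i$ vanishes in columns $2i-1$ and $2i$. Then $a_i,b_i\ge1/3$. Let $N$ be the matrix with one row $\mathbf z_i/X_{ij}$ for each good column $j$, where $i=\lceil j/2\rceil$. This row has sum at most $3\|\mathbf z_i\|_1\le3\eta\le1/4$.

Let $K$ and $K'$ be the restrictions of $N$ to the good and the bad columns. Let $X_g$ and $X_b$ be the corresponding restrictions of the bad rows of $X$. Define the $k\times2k$ matrix

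$$
Y=X_b+X_g(I-K)^{-1}K'.
$$

With the convention $Z(Y)=1$ for $k=0$, we claim that

$$
Z(X)\le\Big(\prod_{i\text{ good}}a_ib_i\Big)\exp\Big(\sum_{l\ge2}\frac{\operatorname{tr}K^l}l\Big)Z(Y). \tag{4.6}
$$

Given $\tau\in\mathcal T_m$, define an injection $\sigma$ from the good columns to $[d]$ as follows. For good $i$, it maps $\{2i-1,2i\}$ onto $\tau^{-1}(i)$, fixing their common elements, and preserving order if they have none. The good rows contribute $\prod a_ib_i\prod_{\sigma(j)\ne j}N_{j\sigma(j)}$ to the weight of $\tau$.

The $2k$ columns outside the image of $\sigma$ are those that $\tau$ assigns to bad rows. From each of them, iterate $\sigma$ until a bad column is reached. This gives $2k$ disjoint paths, possibly of length zero, with one ending at each bad column. Assign the end of each path to the row that $\tau$ assigns to its start. The result is a two-to-one map $\tau'$ from bad columns to bad rows. The remaining columns form fixed points and cycles of $\sigma$.

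The map $\tau$ is determined by $\tau'$, the paths, and the cycles of length at least two. Sum over these data without requiring disjointness. The paths that join a bad row $i$ to a bad column $j$ contribute at most $Y_{ij}$. The sets of cycles contribute at most $\prod_C(1+\operatorname{wt}C)\le\exp(\sum_C\operatorname{wt}C)$, where $\operatorname{wt}C$ is the product of the entries of $K$ along the directed cycle $C$. The cycles of length $l$ have total weight at most $\operatorname{tr}K^l/l$. This proves (4.6).

*The good rows.* Put $w_i=1-a_i-b_i\le\eta$, and let $w$ be the sum of the $w_i$ over good rows. Lemma 2.3 with $s=2$ gives $\|\mathbf z_i\|_1^2\le4w_i$. Since $\Delta_i\le w_i+|a_i-b_i|+\|\mathbf z_i\|_1$ and $4a_ib_i=(1-w_i)^2-(a_i-b_i)^2$, we get

$$
\Delta_i^2\le15\big(w_i+(a_i-b_i)^2\big),\qquad4a_ib_i\le e^{-w_i-(a_i-b_i)^2}. \tag{4.7}
$$

Restricting the expectation in $r(\mathbf x_i)$ to $\epsilon_{2i-1}=\epsilon_{2i}$ shows that $\mathsf E(1-w_i+\langle\boldsymbol\epsilon,\mathbf z_i\rangle)^d\le1$. The $q$th moment is then also at most one. The odd moments of $\langle\boldsymbol\epsilon,\mathbf z_i\rangle$ vanish, so

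$$
(1-w_i)^q+\binom q2(1-w_i)^{q-2}\|\mathbf z_i\|_2^2\le1 .
$$

As $(1-w_i)^q\ge1-qw_i\ge1/2$, this implies $\|\mathbf z_i\|_2^2\le4w_i/(q-1)$. In the Frobenius norm, therefore, $\|K\|_F^2\le72w/(q-1)$.

For $l\ge2$, row $j$ of $K^{l-1}$ has sum at most $3\cdot4^{2-l}\|\mathbf z_{\lceil j/2\rceil}\|_1$, so $\|K^{l-1}\|_F^2\le72\cdot16^{2-l}w$. By the Cauchy–Schwarz inequality,

$$
\sum_{l\ge2}\frac{\operatorname{tr}K^l}l\le\frac{72w}{\sqrt{q-1}}\sum_{l\ge2}\frac{4^{2-l}}2=\frac{48w}{\sqrt{q-1}}\le\frac w2 .
$$

Together with (4.6) and (4.7), this gives

$$
4^mZ(X)\le\exp\Big(-\frac1{30}\sum_{i\text{ good}}\Delta_i^2\Big)\,4^kZ(Y). \tag{4.8}
$$

*The bad rows.* For bad $i$, let $\beta_i\le\Delta_i$ be the sum of $\mathbf x_i$ over the good columns. The matrix $(I-K)^{-1}K'$ has row sums at most $3\eta/(1-3\eta)\le4\eta$. Lemma 2.3 with $s=2k$ shows that row $i$ of $Y$ has sum

$$
t_i\le1-\frac{\beta_i^2}4+2\eta^2+4\eta\beta_i\le1-\frac{\beta_i^2}4+6\eta\Delta_i\le3 .
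$$

Hence $\psi(t_i-1)\le-\beta_i^2/4+18\eta\Delta_i$.

Let $(\boldsymbol\pi_i')$ be a pairing of the bad columns that attains $\delta(Y)$. Together with the good $\boldsymbol\pi_i$, it forms a pairing of all the columns. The minimality of $(\boldsymbol\pi_i)$ implies

$$
\sum_{i\text{ bad}}\Delta_i^2\le\sum_{i\text{ bad}}\|\mathbf x_i-\boldsymbol\pi_i'\|_1^2\le\sum_{i\text{ bad}}\big(\|\mathbf y_i-\boldsymbol\pi_i'\|_1+2\beta_i\big)^2\le2\delta(Y)+8\sum_{i\text{ bad}}\beta_i^2 .
$$

Lemma 4.2 and (4.5) now give

$$
4^kZ(Y)\le\exp\Big(\frac{\kappa\delta}4-\frac\kappa2\sum_{i\text{ bad}}\Delta_i^2\Big).
$$

Substituting this into (4.8) completes the proof. ∎

*Proof of Theorem 4.1.* Otherwise, for every integer $s\ge1$ there is a normalized matrix with $m\ge s$ and $4^mZ(X)>e^{-\delta(X)/s}$. Since $\delta(X)\le9m$, Lemma 4.3 shows that $\delta(X)=o(m)$ along this sequence. For large $s$ this contradicts Lemma 4.4. Inequality (1.2) follows by homogeneity from $|P(\mathbf x_1^2\cdots\mathbf x_m^2)|\le2^mZ(|X|)$. ∎

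## 5. The lower bound

Condition (2.1) is an equality when all the $\mathbf x_i$ agree up to sign. The form $r$ has further cases of equality, which we remove by a small perturbation. For $0<h<1$, let

$$
\boldsymbol\xi=\boldsymbol\epsilon+h\boldsymbol\zeta,\qquad u(\mathbf x)=\mathsf E\langle\boldsymbol\xi,\mathbf x\rangle^d, \tag{5.1}
$$

where $\boldsymbol\zeta$ is uniform on $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_d\}$ and independent of $\boldsymbol\epsilon$. By Minkowski's inequality and (2.2),

$$
(1-h)^dr\le u\le(1+h)^dr. \tag{5.2}
$$

Throughout this section $m$ is sufficiently large, and

$$
\theta=\min\{\kappa_0/16,\,1/10\},\qquad h=e^{-\theta m/8}.
$$

In particular, $h$ times any fixed power of $d$ tends to zero. The first lemma says that $P$ and $U$ cannot both be large at the same doubled arguments.

**Lemma 5.1.** *Let $\mathbf x_1,\dots,\mathbf x_m$ be nonzero and put $\rho=\prod_ir(\mathbf x_i)^{1/m}$. At least one of the following holds:*

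1. $|P(\mathbf x_1^2\cdots\mathbf x_m^2)|\le2^{1-m}h^8\rho$;
2. $U(\mathbf x_1^2\cdots\mathbf x_m^2)\le h^8\rho$.

*Moreover, $|p(\mathbf x)|\le2^{1-m}h^8r(\mathbf x)$ for all $\mathbf x$.*

*Proof.* Scale the vectors so that $|X|$ is normalized. If $\delta(|X|)\ge m/16$, Theorem 4.1 gives the first alternative.

Otherwise, we can change the signs of some entries of a pairing to obtain vectors $\boldsymbol\pi_i'$ for which $\Delta_i=\|\mathbf x_i-\boldsymbol\pi_i'\|_1$ satisfies $\sum_i\Delta_i\le m/4$. The variables $|\langle\boldsymbol\epsilon,\boldsymbol\pi_i'\rangle|$ are independent and uniform on $\{0,1\}$, and

$$
|\langle\boldsymbol\xi,\mathbf x_i\rangle|\le|\langle\boldsymbol\epsilon,\boldsymbol\pi_i'\rangle|+\Delta_i+h .
$$

Since $\frac12+t+t^2\le\frac12e^{2t}$ for $t\ge0$, and $\log2-\frac12>\frac1{10}$, we get

$$
U(\mathbf x_1^2\cdots\mathbf x_m^2)=\mathsf E\prod_i\langle\boldsymbol\xi,\mathbf x_i\rangle^2\le2^{-m}e^{m/2+2mh}\le h^8/2 .
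$$

This is the second alternative. When all $\mathbf x_i=\mathbf x$, it is excluded by (5.2), which proves the last assertion. ∎

Next we treat arguments at which $u$ nearly attains equality. Define

$$
D=\frac1m\sum_iu(\mathbf x_i)-U(\mathbf x_1^2\cdots\mathbf x_m^2),\qquad D'=\frac1m\sum_ip(\mathbf x_i)-P(\mathbf x_1^2\cdots\mathbf x_m^2).
$$

The inequality of arithmetic and geometric means gives $D\ge0$.

**Lemma 5.2.** *If $1/2\le r(\mathbf x_i)\le3/2$ for all $i$ and $D\le4h^8$, then $2^{m-1}|D'|\le D$.*

*Proof.* By (2.2), $\|\mathbf x_i\|_\infty\le2$ and $|\langle\boldsymbol\xi,\mathbf x_i\rangle|\le3$. Put $g_i=|\langle\boldsymbol\xi,\mathbf x_i\rangle|^m$ and fix $i\ne1$. Replacing each of $g_1^2$ and $g_i^2$ by $g_1g_i$ keeps the geometric mean of $g_1^2,\dots,g_m^2$ unchanged, and lowers their arithmetic mean by $(g_i-g_1)^2/m$. Hence $\mathsf E(g_i-g_1)^2\le mD$, and

$$
\mathsf E_{\boldsymbol\epsilon}\max_{\boldsymbol\zeta}(g_i-g_1)^2\le d^2D .
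$$

The sign vectors with $|\langle\boldsymbol\epsilon,\mathbf x_1\rangle|\ge1/2$ contribute at least $1/4$ to $r(\mathbf x_1)$. One of them must therefore satisfy

$$
\max_{\boldsymbol\zeta}(g_i-g_1)^2\le4d^2D\,\langle\boldsymbol\epsilon,\mathbf x_1\rangle^d .
$$

Fix this $\boldsymbol\epsilon$. For every $\boldsymbol\zeta$ we have $g_1^2\ge(1-4h)^d\langle\boldsymbol\epsilon,\mathbf x_1\rangle^d$, so $|g_i/g_1-1|\le4d\sqrt D$. As $|t-1|\le|t^m-1|$ for $t\ge0$,

$$
\big|\,|\langle\boldsymbol\xi,\mathbf x_i\rangle|-|\langle\boldsymbol\xi,\mathbf x_1\rangle|\,\big|\le12d\sqrt D\le1/4 .
$$

At $\boldsymbol\zeta=\mathbf 0$ both inner products have absolute value at least $1/4$. Any other $\boldsymbol\zeta$ moves them by at most $2h$, so their signs do not depend on $\boldsymbol\zeta$. We may replace $\mathbf x_i$ by $-\mathbf x_i$ to make the two signs agree, which affects neither $D$ nor $D'$. Then $|\langle\boldsymbol\xi,\mathbf x_i-\mathbf x_1\rangle|\le12d\sqrt D$ for every $\boldsymbol\zeta$. Comparing $\boldsymbol\zeta=\mathbf e_j$ with $\boldsymbol\zeta=\mathbf 0$ gives

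$$
\|\mathbf x_i-\mathbf x_1\|_\infty\le24d\sqrt D/h .
$$

Having done this for each $i$, put $\mathbf v_i=\mathbf x_i-\mathbf x_1$, $\mathbf z=|\mathbf x_1|+h\mathbf 1$, and $y=24d^2\sqrt D/h^2\le1$. Then $|\mathbf x_1|\le\mathbf z$ and $|\mathbf v_i|\le(y/d)\mathbf z$.

Expand both parts of $D'$ in the vectors $\mathbf v_i$. Their constant terms agree, and both have the linear term $2\sum_iP(\mathbf x_1^{d-1}\mathbf v_i)$. Since the permanent has nonnegative coefficients,

$$
|D'|\le2\sum_{k\ge2}\binom dk\Big(\frac yd\Big)^kp(\mathbf z)\le2y^2p(\mathbf z).
$$

Finally, $r(\mathbf z)\le(r(\mathbf x_1)^{1/d}+dh)^d\le2$. By Lemma 5.1,

$$
2^{m-1}|D'|\le4y^2h^8=2304\,d^4h^4D\le D. \qquad ∎
$$

**Theorem 5.3.** *For all sufficiently large $m$, the form*

$$
f=u+cp,\qquad c=(1-3dh)\,2^{m-1},
$$

*is positive definite and co-quadratic M-quasiconvex on $\mathbb R^{2m}$. It satisfies $F(\mathbf e_1\cdots\mathbf e_d)=c$ and $f(\mathbf e_j)\le(1+h)^d$ for all $j$.*

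*Proof.* By (5.2) and Lemma 5.1, $(1-2dh)r\le f\le2r$, so $f$ is positive definite. By homogeneity, (2.1) will follow if $F(\mathbf x_1^2\cdots\mathbf x_m^2)\le1$ whenever all $f(\mathbf x_i)=1$. For such vectors, every $r(\mathbf x_i)$, and hence also $\rho$, lies between $1/2$ and $(1-2dh)^{-1}\le3/2$.

If the second alternative of Lemma 5.1 holds, then (1.2) gives

$$
F(\mathbf x_1^2\cdots\mathbf x_m^2)\le(h^8+1-3dh)\rho\le1 .
$$

If the first holds, then $c|D'|\le4h^8$, using also the last assertion of that lemma. Now

$$
1-F(\mathbf x_1^2\cdots\mathbf x_m^2)=D+cD'.
$$

This is clearly nonnegative when $D\ge4h^8$, and it is nonnegative by Lemma 5.2 when $D\le4h^8$. Thus $f\in\mathbb M_2$.

Given $\boldsymbol\zeta$, the coordinates of $\boldsymbol\xi$ are independent and at most one has nonzero mean. Hence $U(\mathbf e_1\cdots\mathbf e_d)=0$ and $F(\mathbf e_1\cdots\mathbf e_d)=c$. Lastly, $f(\mathbf e_j)=\mathsf E\xi_j^d\le(1+h)^d$. ∎

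It follows that $\gamma_m\ge(1-4dh)2^{m-1}$. Combining this with Theorem 3.1 gives our main result.

**Theorem 5.4.** *There is $a_0>0$ such that (1.1) holds for all sufficiently large $m$. In particular, $\gamma_m/2^{m-1}\to1$. For such $m$, the inclusion $\mathbb M\subseteq\mathbb M_2$ is proper in every dimension $n\ge2m$.*

## 6. Applications

### 6.1. Recovering a solution from the relaxation

The LRBC scheme of [7] lifts the objective into $\mathbb M$, optimizes a relaxation, and returns the best of the blocks found. Suppose that the objective is only known to lie in $\mathbb M_2$, and that $(R)$ is solved to global optimality. The best block then has value at least $v(R)/\gamma_m\ge v(L)/\gamma_m$. This guarantee is asymptotically exact, even on a simplex.

**Corollary 6.1.** *For all sufficiently large $m$, there is a form in $\mathbb M_2$ of degree $2m$ on $\mathbb R^{2m+1}$ with the following property. Over the standard simplex, every block of every optimal solution of $(R)$ has objective value at most $(1+o(1))2^{1-m}v(L)$.*

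*Proof.* With $f$ and $c$ as in Theorem 5.3, take $f(x_1,\dots,x_d)+(c-1)x_{d+1}^d$. This is a sum of two forms in $\mathbb M_2$, and $v(L)\ge c-1$. Its tensor has the entry $c$ at the permutations of $(1,\dots,d)$ and the entry $c-1$ at $(d+1,\dots,d+1)$. All other entries are at most $(1+h)^d$.

On the simplex, the objective of $(R)$ is an average of tensor entries. At an optimum, every choice of one index from the support of each block must therefore be a permutation of $(1,\dots,d)$. The blocks are thus $\mathbf e_1,\dots,\mathbf e_d$ in some order, and each has value at most $(1+h)^d$. ∎

### 6.2. Convex forms

Every $f\in\mathbb M_2$ is convex. To see this, apply the arithmetic-mean version of (2.1) to $\mathbf x+t\mathbf v,\mathbf x-t\mathbf v,\mathbf x,\dots,\mathbf x$. Comparing the terms of order $t^2$ gives $F(\mathbf x^{d-2}\mathbf v^2)\ge0$. For quartic forms the converse holds [7]. In high degrees, however, convexity cannot replace membership in $\mathbb M_2$ in Theorem 3.1.

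**Proposition 6.2.** *For all sufficiently large $m$, there is a positive definite convex form of degree $2m$ on $\mathbb R^{2m}$ with $v(R)/v(L)\ge2.27^m/2$ on one finite set and $v(M)/v(L)\ge1.135^m$ on another.*

*Proof.* Define $u$ by (5.1), now with $h=d^{-2}$, and let $f=u+2.27^mp$. Let $r(\mathbf x)=1$ and $\|\mathbf v\|_\infty=1$.

The sign vectors with $|\langle\boldsymbol\epsilon,\mathbf x\rangle|\ge1/2$ contribute at least $1/2$ to $r(\mathbf x)$. For these, (2.2) gives $\langle\boldsymbol\xi,\mathbf x\rangle^{d-2}\ge\langle\boldsymbol\epsilon,\mathbf x\rangle^d/8$ for every $\boldsymbol\zeta$. For each $\boldsymbol\epsilon$, some $\boldsymbol\zeta$ gives $|\langle\boldsymbol\xi,\mathbf v\rangle|\ge h/2$. Therefore

$$
U(\mathbf x^{d-2}\mathbf v^2)\ge\frac{h^2}{64(d+1)} .
$$

Let $\mathbf z=|\mathbf x|+h\mathbf 1$, and let $\bar z$ be the mean of its entries. Convexity and symmetry of $r$ give $\bar z^{\,d}r(\mathbf 1)\le r(\mathbf z)\le(1+1/d)^d\le3$. Hence

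$$
|P(\mathbf x^{d-2}\mathbf v^2)|\le h^{-2}p(\mathbf z)\le h^{-2}d!\,\bar z^{\,d}\le3h^{-2}d!/r(\mathbf 1).
$$

With $k=\lfloor d/12\rfloor$ we have $r(\mathbf 1)\ge2^{-d}\binom dk(d-2k)^d$. By Stirling's formula,

$$
\liminf_{m\to\infty}\big(r(\mathbf 1)/d!\big)^{1/m}\ge\big(5e/11^{11/12}\big)^2=2.2767\ldots>2.27 .
$$

Thus $F(\mathbf x^{d-2}\mathbf v^2)>0$ for large $m$, and $f$ is convex and positive definite.

For $S=\{\mathbf e_1,\dots,\mathbf e_d\}$ we have $v(L)\le2$ and $v(R)\ge2.27^m$. If $S$ consists of the vectors of a pairing, then $v(L)\le1$ and $v(M)\ge2^{-m}\,2.27^m$. ∎

## 7. Concluding remarks

Exactness of the multiquadratic relaxation on all sets controls the multilinear relaxation up to a factor $(1+o(1))2^{m-1}$, and no better. The lower bound is asymptotic: we have not computed the threshold $m_0$, and the argument does not determine $\gamma_m$ for any particular $m\ge3$. The example uses $2m$ variables, so it leaves open the growth of the gap in a fixed dimension. For convex forms, Proposition 6.2 and the polarization inequality place the worst gap between $2.27^m/2$ and $e^{2m}$ for large $m$. We do not know its exponential rate.
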